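# The Global Behavior of the Iterations of Jacobi and Lord Rayleigh and of Their Higher-Order Analogues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobi and Lord Rayleigh computed eigenvalues by iterations that update the shift but keep the right-hand side fixed. With exact solves, these are the cases $p=1$ and $p=2$ of a family containing one iteration of each order $p$. We determine how every member behaves from real starting shifts, for every real symmetric matrix and every right-hand side that is not an eigenvector. For even $p$ the shifts always converge, and the limit is an eigenvalue for all but countably many starts. We find the worst-case number of long steps up to a factor depending on $p$, and we extend the convergence theorem to several right-hand sides. For odd $p\ge3$ the iteration stretches a certain length by a factor of at least $p$, and for this reason it converges to an eigenvalue outside a closed set of measure zero. Jacobi's iteration converges from almost every start if and only if its right-hand side makes an angle of less than $45^\circ$ with an eigenvector. When all these angles exceed $45^\circ$, its shifts almost always follow a Cauchy law.

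**Key words.** Rayleigh's iteration, shifted inverse iteration, Newton's method, Halley's method, secular equation, global convergence

**AMS subject classifications.** 65F15, 65H05, 37E05

## PART I: Motivation and History

## 1. Introduction

The history of Rayleigh quotient iteration (RQI) suggests a question: what do its nineteenth-century ancestors do when they are started far from an eigenvalue?

Tapia, Dennis, and Schäfermeyer [22] trace shifted inverse iteration to Jacobi and RQI to Lord Rayleigh. Both kept the right-hand side of the linear system fixed. Later authors let it change, and it was their algorithm that acquired a global convergence theory. The same paper places three formulas for the new shift side by side [22, (6.13)–(6.15)] and ranks them by local speed.

We combine the old fixed right-hand side with each of these formulas, allowing any fixed number of solves per shift. This gives one iteration of each order $p\ge1$. Each is Newton's method on a scalar equation. That alone promises nothing globally, since Newton's method can have attracting cycles even for a cubic polynomial. For symmetric matrices and real shifts, however, the question has a complete answer.

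* If $p$ is even, as in Lord Rayleigh's iteration, the shifts converge to an eigenvalue from all but countably many starts.
* If $p\ge3$ is odd, they converge to an eigenvalue outside a closed set of measure zero, which is in general a Cantor set.
* If $p=1$, as in Jacobi's iteration, almost every start succeeds or almost every start fails, according to the angle between the right-hand side and the nearest eigenvector.

All arithmetic is exact, and all vector norms are Euclidean.

### 1.1. Overview of Paper

Part I defines the iterations and reviews earlier work. Part II begins with local facts in section 3 and a basic inequality in section 4. Even orders are treated in sections 5 and 6, odd orders $p\ge3$ in section 7, and Jacobi's iteration in section 8. Section 9 allows several right-hand sides, section 10 applies the results to secular equations, and section 11 concludes.

### 1.2. Restarted Inverse Iteration

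Let $A$ be a real symmetric $n\times n$ matrix, and let $e$ be a unit vector that is not an eigenvector. Let $\lambda_1<\dots<\lambda_d$ be the distinct eigenvalues whose eigenspaces are not orthogonal to $e$. Let $w_i$ be the squared length of the projection of $e$ onto the $i$th of these eigenspaces. Thus $d\ge2$, $w_i>0$, and $\sum w_i=1$. Write
$$\Lambda=\{\lambda_1,\dots,\lambda_d\},\qquad D=\lambda_d-\lambda_1,\qquad g_k(\sigma)=\sum_{i=1}^d\frac{w_i}{(\lambda_i-\sigma)^k}.$$
Off the spectrum, $g_k(\sigma)=e^T(A-\sigma I)^{-k}e$.

**Restarted Inverse Iteration.** Fix $\nu\ge1$ and one of the three formulas in (c). A shift $\sigma$ is replaced by $\sigma_+$ as follows.

(a) Restart with $y_0=e$.

(b) Solve $(A-\sigma I)y_i=y_{i-1}$ for $i=1,\dots,\nu$.

(c) Update by
$$\sigma_+=\frac{e^TAy_\nu}{e^Ty_\nu},\qquad \sigma_+=\frac{y_{\nu-1}^TAy_\nu}{y_{\nu-1}^Ty_\nu},\qquad\text{or}\qquad \sigma_+=\frac{y_\nu^TAy_\nu}{y_\nu^Ty_\nu}.$$

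The three formulas give $\sigma_+=N_p(\sigma)$ with $p=\nu$, $p=2\nu-1$, and $p=2\nu$, respectively, where
$$N_p(\sigma)=\sigma+\frac{g_{p-1}(\sigma)}{g_p(\sigma)}=\frac{\sum_i\lambda_iw_i(\lambda_i-\sigma)^{-p}}{\sum_iw_i(\lambda_i-\sigma)^{-p}}.\tag{1.1}$$

We regard $N_p$ as a rational map of the circle $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$ and study $\sigma_{k+1}=N_p(\sigma_k)$. The algorithm produces this sequence unless some $\sigma_k$ is $\infty$ or an eigenvalue of $A$. Since $N_p$ is not constant, that happens for only countably many $\sigma_0$. If $\sigma_k\to\lambda_i$, then $y_\nu/\|y_\nu\|$ converges, up to sign, to the normalized projection of $e$ onto the eigenspace of $\lambda_i$. It is therefore enough to follow the shifts.

## 2. The Historical Development of the Convergence Theory

For the early contributions we rely on [22].

**1846 – Jacobi.** In the second stage of his method [10], Jacobi fixes the $j$th component of the vector and obtains the others from all equations but the $j$th. The omitted equation supplies the new shift. He solved the inner system iteratively. If it is solved exactly, the result is $N_1$ with $e=e_j$. We call this exact version, with any $e$, *Jacobi's iteration*.

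**1894 – Lord Rayleigh.** The iteration in [20, p. 110] is $N_2$. It was stated for a definite pencil $A-\sigma B$, which reduces to our setting on replacing $A$ by $B^{-1/2}AB^{-1/2}$ and $e$ by a multiple of $B^{-1/2}e$.

**1949–1957 – Kohn and Ostrowski.** Kohn [12] rediscovered $N_2$. Ostrowski [16] proved its local quadratic convergence before turning to a changing right-hand side.

**1953–1961 – Barna.** Newton's method for a polynomial with only real, simple roots converges from almost every real start [3]. This is the model for our theorem on odd orders. It does not apply here, because our functions are not polynomials.

**1962 – Löwdin.** Both $N_1$ and $N_2$ occur in the partitioning technique of quantum mechanics [14], together with the local convergence criterion for $N_1$.

**1968–1989 – Parlett, Kahan, Batterson, and Smillie.** For symmetric matrices RQI converges from almost every starting vector; see [17, 4]. The theory rests on the decrease of the residuals, whose proof uses the changing right-hand side.

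**1978 – Bunch, Nielsen, and Sorensen.** Secular equations are solved in [6] by a special rational iteration that stays between two prescribed poles. Our iterates are free to cross poles.

**2008 – Rommes and Sleijpen.** In model reduction $N_2$ is known as the dominant pole algorithm. The analysis in [21] gives explicit neighborhoods of the eigenvalues in which it converges. This is the closest earlier work that we know, and its guarantees are local.

**2023 – Friess, Gilbert, and Scheichl.** RQI can miss an eigenvector that is very close to its starting vector. Complex shifts are proposed in [9] as a remedy, with a local convergence theorem that depends on the eigenvalue gap.

We borrow three tools. Lemma 4.1 is the majorization behind reweighted least squares, which goes back to Weiszfeld [23]; see also [19]. Section 8 applies the theory of inner functions [13, 1]. Section 9 uses a theorem of Coppel [7], whose value for Newton's method was stressed by Kahan [11]. We have not seen the global theorems below stated before, nor the observation that the inequality giving descent for even $p$ gives expansion for odd $p$.

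## PART II: Global Behavior

## 3. Restarted Inverse Iteration as Newton's Method

For even $r\ge0$, define power means of the distances from $\sigma$ to $\Lambda$ by
$$M_0(\sigma)=\prod_i|\lambda_i-\sigma|^{w_i},\qquad M_r(\sigma)=g_r(\sigma)^{-1/r}\quad(r\ge2).$$
They are continuous on $\mathbb R$ and vanish exactly on $\Lambda$.

Since $g_k'=kg_{k+1}$, logarithmic differentiation shows that $N_1$ is Newton's method for $M_0=0$. For $p\ge2$, it shows that $N_p$ is Newton's method for $|g_{p-1}|^{-1/(p-1)}=0$. Equivalently, $N_p$ is the classical Schröder–König iteration [5]
$$\sigma_+=\sigma+(p-1)\frac{(1/f)^{(p-2)}(\sigma)}{(1/f)^{(p-1)}(\sigma)}\tag{3.1}$$
for $f=-1/g_1$. Formula (3.1) is Newton's method when $p=2$ and Halley's method when $p=3$.

The local theory is standard.

**Lemma 3.1.**

(a) *Each $\lambda_j$ is fixed by $N_p$, and $N_p(\sigma)-\lambda_j=O(|\sigma-\lambda_j|^p)$. Also $N_1'(\lambda_j)=-(1-w_j)/w_j$ and $N_p(\infty)=e^TAe$.*

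(b) *Off $\Lambda$ and the zeros of $g_p$,*
$$N_p'=p\Big(1-\frac{g_{p-1}g_{p+1}}{g_p^2}\Big).\tag{3.2}$$

(c) *For even $k$, $g_k>0$. For odd $k$, $g_k$ has exactly one zero in each interval $(\lambda_i,\lambda_{i+1})$ and no other real zero.*

*Proof.* From (1.1),
$$N_p(\sigma)-\lambda_j=(\lambda_j-\sigma)^p\,\frac{\sum_{i\ne j}w_i(\lambda_i-\lambda_j)(\lambda_i-\sigma)^{-p}}{w_j+(\lambda_j-\sigma)^p\sum_{i\ne j}w_i(\lambda_i-\sigma)^{-p}}.$$
This formula and the limit $\sigma\to\infty$ in (1.1) give (a). Differentiation gives (b). For odd $k$, $g_k$ increases from $-\infty$ to $+\infty$ on each $(\lambda_i,\lambda_{i+1})$, and all its terms have the same sign outside $[\lambda_1,\lambda_d]$. This gives (c). ∎

For $p\ge2$, then, each point of $\Lambda$ attracts a neighborhood of itself with order at least $p$.

## 4. An Inequality for Power Means

**Lemma 4.1.** *Let $r\ge0$ be even, $\sigma\in\mathbb R\setminus\Lambda$, and $s\in\mathbb R$. With $g_k=g_k(\sigma)$,*
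$$\frac{M_r(\sigma+s)^2}{M_r(\sigma)^2}\le 1-2s\,\frac{g_{r+1}}{g_r}+s^2\,\frac{g_{r+2}}{g_r}.\tag{4.1}$$

*Proof.* The numbers $\pi_i=w_i(\lambda_i-\sigma)^{-r}/g_r$ are positive and sum to 1. Put $Y_i=|1-s/(\lambda_i-\sigma)|$. Then $M_r(\sigma+s)/M_r(\sigma)$ is the mean of exponent $-r$ of the $Y_i$ with weights $\pi_i$, the geometric mean if $r=0$. It is at most the mean of exponent 2, whose square is the right side of (4.1). ∎

The step of order $r+2$ minimizes this quadratic bound. The step of order $r+1$ may make the bound very large, but then the derivative of the iteration is large in exact proportion.

**Corollary 4.2.**

(a) (Descent.) *Let $p$ be even, $M=M_{p-2}$, and $\Delta=N_p(\sigma)-\sigma\neq0$. Then $M(\sigma+t\Delta)\le M(\sigma)$ for $0\le t\le2$, with strict inequality for $0<t<2$.*

(b) (Expansion.) *Let $p$ be odd and $M=M_{p-1}$. If $\sigma\in\mathbb R\setminus\Lambda$ and $N_p(\sigma)$ is finite, then $N_p'(\sigma)<0$ and*
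$$p\,M(N_p(\sigma))^2\le|N_p'(\sigma)|\,M(\sigma)^2.\tag{4.2}$$

*Proof.* For (a), take $r=p-2$ and $s=tg_{r+1}/g_{r+2}$. The right side of (4.1) becomes
$$1-t(2-t)\frac{g_{r+1}^2}{g_rg_{r+2}}.$$

For (b), take $r=p-1$ and $s=g_r/g_{r+1}$. The right side becomes $g_rg_{r+2}/g_{r+1}^2-1$. This is positive by the Cauchy–Schwarz inequality, which is strict because $d\ge2$. By (3.2) it equals $-N_p'(\sigma)/p$. ∎

## 5. Lord Rayleigh's Iteration and the Other Even Orders

In this section and the next, $p$ is even. By (1.1), $N_p$ maps $\mathbb R$ continuously into $[\lambda_1,\lambda_d]$. Its fixed points are the points of $\Lambda$ and the $d-1$ real zeros of $g_{p-1}$. We call the latter *spurious*.

Write $\Delta_k=\sigma_{k+1}-\sigma_k$. The *doubled step* is the closed segment from $\sigma_k$ to $\sigma_k+2\Delta_k$. Any stretch of consecutive nonzero steps splits into *runs*, the maximal blocks of steps in one direction.

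**Lemma 5.1.**

(a) *If $\Delta_i\ne0$, all later iterates lie strictly on the same side of $\sigma_i$ as $\sigma_{i+1}$.*

(b) *In a finite stretch of nonzero steps, let $L_a$ be the total length of the $a$th run and $\ell_a$ the length of its last step. Then*
$$L_{a+1}+\ell_{a+1}<\ell_a.\tag{5.1}$$

*Proof.* If $\Delta_k\ne0$, all earlier steps are nonzero. Corollary 4.2(a) gives $M(\sigma_i)>M(\sigma_k)$ for $i<k$, and it gives $M\le M(\sigma_k)$ on the $k$th doubled step. Hence a doubled step contains no earlier iterate. This proves (a).

The doubled steps of run $a+1$ cover a segment of length $L_{a+1}+\ell_{a+1}$. This segment begins at the end of run $a$ and points back toward an earlier iterate at distance $\ell_a$. It cannot reach that iterate, which proves (b). ∎

**Theorem 5.2.** *Let $p$ be even. For every real $\sigma_0$ the shifts converge, and*
$$\sum_{k\ge1}|\sigma_{k+1}-\sigma_k|\le2D.\tag{5.2}$$
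*The limit belongs to $\Lambda$ unless some iterate equals a spurious fixed point, which happens for only countably many $\sigma_0$. For Lord Rayleigh's iteration, $p=2$, we also have*
$$\sum_{k\ge0}|\sigma_{k+1}-\sigma_k|\le4\,\|(A-\sigma_0I)e\|.\tag{5.3}$$

*Proof.* Summing (5.1) shows that any finite stretch has total length at most $L_1+\ell_1$. If the stretch begins at $k=1$, it lies in $[\lambda_1,\lambda_d]$, so $\ell_1\le L_1\le D$. This proves (5.2).

The sequence therefore converges, and its limit is a fixed point. At a spurious fixed point $N_p'=p>1$ by (3.2). Such a point can be the limit only if it is reached exactly. Each point has finitely many preimages, so the starts for which this happens form a countable set.

Now let $p=2$, and begin the stretch at $k=0$. The doubled steps of the first run cover an interval of length $L=L_1+\ell_1$ on which $M_0\le M_0(\sigma_0)$. For every real $t$, the average of $\log|t-s|$ over $s$ in this interval, taken with the arcsine distribution, is at least $\log(L/4)$. This is the classical formula for the equilibrium potential of an interval. Averaging $\log M_0$ gives
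$$L/4\le M_0(\sigma_0)\le\Big(\sum_iw_i(\lambda_i-\sigma_0)^2\Big)^{1/2}=\|(A-\sigma_0I)e\|.\qquad∎$$

Thus a changing right-hand side is not needed for global convergence. Lord Rayleigh's iteration already had that property.

## 6. The Number of Long Steps

We next ask how many steps can have length at least $\varepsilon$. The answer does not involve the gaps between the eigenvalues or the sizes of the weights. Put
$$Q=d\,\log\Big(1+\frac{D}{d\,\varepsilon}\Big).$$

**Theorem 6.1.** *Let $p$ be even and $\varepsilon>0$.*

(i) *For every real $\sigma_0$, at most $21Q$ indices $k\ge1$ satisfy $|\sigma_{k+1}-\sigma_k|\ge\varepsilon$.*

(ii) *There is $c_p>0$ with the following property. If $d$ and $D/\varepsilon$ are sufficiently large in terms of $p$, then some diagonal matrix of order at most $d$ and spread $D$, with suitable $e$ and $\sigma_0$, gives at least $c_pQ$ such indices.*

The fixed points divide $[\lambda_1,\lambda_d]$ into $2d-2$ open intervals, which we call *cells*. In each cell the step $\Delta(\sigma)=N_p(\sigma)-\sigma$ points away from the spurious endpoint. Let $h(\sigma)$ be the distance from $\sigma$ to the nearer end of its cell.

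**Lemma 6.2.** *In every cell, $|\Delta(\sigma)|\ge h(\sigma)/2$.*

*Proof.* By reflection we may assume that the spurious end is on the left. Write $h=h(\sigma)$, so that $g_{p-1}(\sigma-h)\ge0$. Every $\lambda_i$ is at distance at least $h$ from $\sigma$. Hence $g_p(\sigma-t)\ge(1+t/h)^{-p}g_p(\sigma)$ for $0\le t\le h$, and
$$g_{p-1}(\sigma)\ge(p-1)\int_0^hg_p(\sigma-t)\,dt\ge(1-2^{1-p})\,h\,g_p(\sigma).\qquad∎$$

*Proof of Theorem 6.1(i).* If $d>D/\varepsilon$, then $Q\ge(D/\varepsilon)\log2$, and (5.2) suffices. Assume $d\le D/\varepsilon$. We count three kinds of steps of length $\delta\ge\varepsilon$.

*Steps that stay in their cell.* Such a step is followed by another in the same direction. By Lemma 5.1(a), the steps of this kind in one cell have disjoint interiors. Along each of them Lemma 6.2 gives $h+\varepsilon\le4\delta$, so the integral of $1/(h+\varepsilon)$ over the step is at least $1/4$. The integral over a cell of length $b$ is $2\log(1+b/(2\varepsilon))$. By concavity, all cells together contain at most
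$$16d\log\Big(1+\frac{D}{4d\varepsilon}\Big)\le16Q$$
such steps.

*Steps that leave their cell and do not end a run.* By Lemma 5.1(a), applied to the next step, the cell is never visited again. There are at most $2d-2$ such steps.

*Steps that end a run.* By (5.1), $\ell_{a+1}<\ell_a/2$. There are at most $1+\log_2(D/\varepsilon)$ such steps.

Finally, $Q\ge d\log2$, and Bernoulli's inequality gives $Q\ge\log(D/\varepsilon)$. The total is at most $(16+3/\log2)Q\le21Q$. ∎

*Proof of Theorem 6.1(ii).* Let $m=\lfloor\min\{(d-1)/3,\ D/(24\varepsilon)\}\rfloor$, which we may assume large. Rescale so that $D=6m$. Then $\varepsilon\le1/4$.

Give weight 1 to each of the eigenvalues $1,\dots,3m$, and give weight $2^{p+4}(6m)^{p-1}$ to the eigenvalue $6m+1$. Normalizing the weights would not change $N_p$, so we leave them as they are.

Let $m\le j\le2m$ and $\sigma=j+x$ with $0<x\le1/2$. The terms of $g_{p-1}(\sigma)$ other than the $j$th fall into three groups.

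* The eigenvalue $6m+1$ contributes between $2^{p+4}$ and $2^{2p+3}$. For large $m$, its contribution to $g_p$ is at most 1.
* For $1\le t<m$, the pair $j\pm t$ contributes $(t-x)^{1-p}-(t+x)^{1-p}\ge0$. These contributions are largest at $x=1/2$, where their sum telescopes to at most $2^{p-1}$.
* The remaining $m+1$ terms contribute at most 2 in absolute value.

Therefore
$$2^{p+4}-2\le g_{p-1}(j+x)+x^{1-p}\le2^{2p+4}.\tag{6.1}$$
At $x=1/2$ we get $g_{p-1}\ge15\cdot2^p$, while $g_p\le2^p\pi^2/4+1\le3\cdot2^p$. Hence $N_p(j+\frac12)>j+2$.

By (6.1), the spurious fixed point $\zeta_j\in(j,j+1)$ satisfies $2^{-8}\le\zeta_j-j<1/2$. On $I_j=(\zeta_j,j+\frac12]$, the function $g_p$ thus lies between positive constants depending only on $p$. Since $g_{p-1}'=(p-1)g_p$, there is $\Gamma=\Gamma(p)>1$ with
$$\sigma-\zeta_j<N_p(\sigma)-\zeta_j\le\Gamma(\sigma-\zeta_j)\qquad(\sigma\in I_j).\tag{6.2}$$

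We build an orbit backward. Given $\tau_0\in I_{j+1}$, the intermediate value theorem provides $\tau_1>\tau_2>\cdots$ in $I_j$ with $N_p(\tau_l)=\tau_{l-1}$. The step from $\tau_1$ has length at least $1/2$. By (6.2), $\tau_l-\zeta_j\ge\Gamma^{-l}/2$, so by Lemma 6.2 the step from $\tau_l$ has length at least $\Gamma^{-l}/4$. We obtain
$$R=\max\{1,\lfloor\log_\Gamma(1/(4\varepsilon))\rfloor\}$$
steps of length at least $\varepsilon$.

Do this for $j=2m-1,\dots,m$, each time continuing from $\tau_R$, and take one more preimage as $\sigma_0$. The orbit has at least $mR$ long steps with $k\ge1$.

If $m=\lfloor D/(24\varepsilon)\rfloor$, the claim follows from $Q\le D/\varepsilon$. Otherwise $m$ is comparable to $d$. Then the claim follows because $R$ is at least a multiple, depending on $p$, of $\log(1+1/\varepsilon)=\log(1+D/(6m\varepsilon))$. ∎

## 7. Halley's Iteration and the Other Odd Orders

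For odd $p$ the map $N_p$ has real poles, so its steps can be arbitrarily long. We use expansion in place of descent.

The set $\hat{\mathbb R}\setminus\Lambda$ consists of $d$ open arcs $U_1,\dots,U_d$, one of which contains $\infty$. Call a sequence $a_0,a_1,\dots$ in $\{1,\dots,d\}$ *admissible* if consecutive entries differ.

**Theorem 7.1.** *Let $p\ge3$ be odd. There is a compact set $K\subset\hat{\mathbb R}$ of Lebesgue measure zero with the following properties.*

(i) *If $\sigma_0\notin K$, the shifts converge to a point of $\Lambda$. If $\sigma_0\in K$, they do not converge.*

(ii) *The relations $\sigma_k\in U_{a_k}$, $k\ge0$, define a homeomorphism between $K$ and the space of admissible sequences. Thus $K$ is a cycle of period two if $d=2$ and a Cantor set if $d\ge3$.*

*Proof.* Write $N=N_p$ and $r=p-1$.

*Step 1: the shape of $N$.* By Corollary 4.2(b), $N$ is strictly decreasing between its poles. By Lemma 3.1(c) it has one pole in each $(\lambda_i,\lambda_{i+1})$. On that interval it falls from $\lambda_i$ to $-\infty$, and then from $+\infty$ to $\lambda_{i+1}$. On the arc through $\infty$ it has no pole and falls from $\lambda_d$ to $\lambda_1$. So $N$ maps each $U_a$ homeomorphically onto the complement of $\overline{U_a}$.

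*Step 2: a length that is stretched.* Measure length on $\hat{\mathbb R}\setminus\Lambda$ by
$$|d\sigma|\,/\,M_r(\sigma)^2.\tag{7.1}$$
In the coordinate $u=1/\sigma$ this equals $\big(\sum_iw_i(1-\lambda_iu)^{-r}\big)^{2/r}|du|$, so it is smooth and positive at $\infty$ as well.

Let $\chi(\sigma)$ be the factor by which $N$ stretches this length at $\sigma$. It is defined when neither $\sigma$ nor $N(\sigma)$ lies in $\Lambda$. By (4.2), and by continuity at $\infty$ and at the poles,
$$\chi\ge p.\tag{7.2}$$

*Step 3: the starts that survive $k$ steps.* Choose open intervals centered at the $\lambda_i$, with disjoint closures, on whose closures $|N(\sigma)-\lambda_i|\le|\sigma-\lambda_i|/2$. Let $B$ be their union. Then $N(\overline B)\subset B$, and every orbit that enters $B$ converges to a point of $\Lambda$. Put
$$V_a=U_a\setminus B,\qquad K_k=\{\sigma:N^k(\sigma)\notin B\},\qquad K=\bigcap_kK_k.$$
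The sets $K_k$ are compact and decrease with $k$. The $V_a$ are disjoint closed arcs. Let $L$ bound their lengths.

If $a'\ne a$, Step 1 shows that the preimage of $V_{a'}$ in $U_a$ is a closed arc. It lies in $V_a$ because $N(B)\subset B$. By induction, for each admissible word $a_0,\dots,a_k$, the set
$$I=\{\sigma:N^j(\sigma)\in V_{a_j}\text{ for }0\le j\le k\}$$
is a closed arc that $N^k$ maps homeomorphically onto $V_{a_k}$. The set $K_k$ is the disjoint union of these arcs. By (7.2),
$$\operatorname{length}N^j(I)\le Lp^{\,j-k}\qquad(0\le j\le k).\tag{7.3}$$

Taking $j=0$, we see that the nested arcs belonging to an infinite admissible sequence shrink to one point. This proves (ii). Consecutive iterates of a point of $K$ lie in disjoint compact arcs $V_a$, so they cannot converge. This proves (i).

*Step 4: the measure of $K$.* The function $\log\chi$ is smooth on each of the finitely many closed arcs of $K_1$, so it has a common Lipschitz constant on them. For $j<k$, the arc $N^j(I)$ lies in one of them. By (7.3), the variation over $I$ of $\sum_{j<k}\log\chi\circ N^j$ is bounded by a convergent geometric series. Hence the stretching factors of $N^k$ at any two points of $I$ have ratio at most $C$, where $C$ is independent of $k$ and $I$.

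The endpoints of each $V_a$ are mapped into the open set $B$. So for some $c>0$, at least a fraction $c$ of each $V_a$ is mapped into $B$. At least a fraction $c/C$ of each $I$ therefore lies outside $K_{k+1}$, and
$$\operatorname{length}K_k\le(1-c/C)^k\operatorname{length}K_0.\tag{7.4}$$
Thus $K$ has measure zero. ∎

**Remark 7.2.** By (7.2), every cycle of period $k$ in $K$ has a multiplier of modulus at least $p^k$, whatever the matrix. By (7.4), the set of starts that have not entered $B$ after $k$ steps is exponentially small. The constants in (7.4) depend on $A$, $e$, and $p$.

## 8. Jacobi's Iteration

For $p=1$ the guaranteed stretching factor drops to 1, and the eigenvalues need not attract. Write
$$w=\max_iw_i=\cos^2\varphi,$$
so that $\varphi$ is the smallest angle between $e$ and an eigenvector. For $z$ in the upper half-plane $\mathbb H$, let $C_z$ be the Cauchy law with density $\operatorname{Im}z/(\pi|t-z|^2)$.

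**Theorem 8.1.** *Let $p=1$.*

(i) *Suppose $\varphi<45^\circ$, and let $\lambda$ be the eigenvalue of weight $w$. Then $\sigma_k\to\lambda$ for almost every $\sigma_0$. If $\sigma_0$ is drawn from $C_z$, then for all $k\ge0$ and $\varepsilon>0$,*
$$\operatorname{Prob}\{|\sigma_k-\lambda|>\varepsilon\}\le\frac{2\,|z-\lambda|^2}{\pi\varepsilon\operatorname{Im}z}\,\tan^{2k}\varphi.\tag{8.1}$$

(ii) *Suppose $\varphi\ge45^\circ$. Then the shifts converge only for the countably many starts that land exactly in $\Lambda$.*

(iii) *Suppose $\varphi>45^\circ$. Then the function*
$$\Psi(z)=\sum_iw_i\log\frac{|z-\lambda_i|^2}{\operatorname{Im}z}$$
*has a unique minimizer $z_*\in\mathbb H$. For almost every $\sigma_0$, the empirical distribution of $\sigma_0,\dots,\sigma_k$ converges weakly to $C_{z_*}$.*

*Proof.* The numerator of $g_1$ has degree $d-1$, so its real zeros $\zeta_1,\dots,\zeta_{d-1}$ are all of its zeros. Hence
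$$N_1(z)=e^TAe+\sum_j\frac{b_j}{z-\zeta_j},\qquad b_j=\frac1{g_2(\zeta_j)}>0.\tag{8.2}$$
It follows that $T(z)=\overline{N_1(z)}$ maps $\mathbb H$ into itself, with
$$\operatorname{Im}T(z)=\operatorname{Im}z\sum_j\frac{b_j}{|z-\zeta_j|^2}.$$
If $F$ is the harmonic extension to $\mathbb H$ of a continuous function $f$ on $\hat{\mathbb R}$, then $F\circ T$ is the harmonic extension of $f\circ N_1$. Poisson's formula gives the well-known rule [13]
$$\text{if }\sigma\text{ has law }C_z,\text{ then }N_1(\sigma)\text{ has law }C_{T(z)}.\tag{8.3}$$

*Proof of (i).* Put $H(z)=|z-\lambda|^2/\operatorname{Im}z$. Since $N_1(\lambda)=\lambda$, (8.2) gives
$$N_1(z)-\lambda=-(z-\lambda)\sum_j\frac{b_j}{(z-\zeta_j)(\lambda-\zeta_j)}.$$
By Lemma 3.1(a), $\sum_jb_j(\lambda-\zeta_j)^{-2}=|N_1'(\lambda)|=\tan^2\varphi$. The Cauchy–Schwarz inequality now gives
$$H(T(z))\le\tan^2\varphi\;H(z),$$
which is Julia's lemma for this map.

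Let $z_k=T^k(z)$. By (8.3), $\sigma_k$ has law $C_{z_k}$. Then $1/(\lambda-\sigma_k)$ has law $C_{1/(\lambda-z_k)}$, whose density is at most $H(z_k)/\pi$. Integration over $(-1/\varepsilon,1/\varepsilon)$ gives (8.1). The Borel–Cantelli lemma gives almost sure convergence, and $C_z$ has the same null sets as Lebesgue measure.

*Proof of (ii).* A limit must be a fixed point, and hence a point $\lambda_i$. If $w_i<1/2$, then $|N_1'(\lambda_i)|>1$, so $\lambda_i$ must be reached exactly.

Suppose $w_i=1/2$, and translate so that $\lambda_i=0$. If $d=2$, then $N_1$ is a Möbius map with multiplier $-1$. It is an involution, and the claim is clear.

If $d\ge3$, write $g_1(\sigma)=-1/(2\sigma)+\psi(\sigma)$. Then
$$\frac1{N_1(\sigma)}=-\frac1\sigma\cdot\frac{1-2\sigma\psi(\sigma)}{1+2\sigma\psi(\sigma)}=-\frac1\sigma+4\psi(0)+\kappa\sigma+O(\sigma^2),$$
where $\kappa=4\psi'(0)-8\psi(0)^2$. The weights in $\psi$ sum to $1/2$ and belong to at least two distinct eigenvalues. So $\kappa>0$ by the Cauchy–Schwarz inequality.

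In the coordinate $v=1/\sigma-2\psi(0)$, the iteration reads $v_+=-v+\kappa/v+O(v^{-2})$. Thus $|v_+|<|v|$ whenever $|v|$ is large and finite, and $|v_k|$ cannot tend to infinity.

*Proof of (iii).* All weights are less than $1/2$, so $d\ge3$. Near $\lambda_i$ we have
$$\Psi(z)\ge(2w_i-1)\log\operatorname{Im}z-O(1).$$
Hence $\Psi\to+\infty$ at $\lambda_i$. It plainly does so at every other point of $\hat{\mathbb R}$, so $\Psi$ has a minimizer $z_*$. The equation $\partial\Psi/\partial z=0$ reads $g_1(z)=1/(\bar z-z)$, which is $T(z)=z$.

The map $T\circ T=N_1\circ N_1$ is a holomorphic self-map of $\mathbb H$ that fixes $z_*$. It has degree $(d-1)^2>1$, so it is not an automorphism. By the Schwarz lemma, $T^k(z)\to z_*$ for every $z\in\mathbb H$. In particular, $z_*$ is unique.

By (8.3), $C_{z_*}$ is invariant under $N_1$. Let $S$ be a Borel set with $N_1^{-1}(S)=S$. Then $C_z(S)=C_{T^k(z)}(S)\to C_{z_*}(S)$. The Poisson integral of the indicator of $S$ is therefore constant, so $S$ or its complement is null. Thus $C_{z_*}$ is ergodic. Birkhoff's theorem, applied to a countable dense set of continuous functions on $\hat{\mathbb R}$, completes the proof. ∎

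**Remark 8.2.** The point $z_*$ is the conformal barycenter of Douady and Earle [8] for the measure $\sum w_i\delta_{\lambda_i}$. The complex iteration $T$ is a known way to compute it [2, 15]. What we add is that its real boundary map is Jacobi's eigenvalue iteration.

For example, take $A=\operatorname{diag}(-1,0,1)$ with equal weights. Then $N_1(\sigma)=2\sigma/(3\sigma^2-1)$ and $z_*=i/\sqrt3$. The substitution $\sigma=(\tan\theta)/\sqrt3$ turns the iteration into $\theta\mapsto-2\theta$.

**Remark 8.3.** Let $\rho=e^TAe$ and $\eta=\|(A-\rho I)e\|$. The residual is orthogonal to $e$, so its inner product with the nearest unit eigenvector gives $|\lambda-\rho|\le\eta\tan\varphi$. With $z=\rho+i\eta$, the right side of (8.1) is therefore at most $4\eta\tan^{2k}\varphi/(\pi\varepsilon)$.

So for $\varphi<45^\circ$, Jacobi's iteration with a random first shift finds the eigenvalue of the eigenvector nearest to $e$, at a rate independent of the dimension and of all gaps. No member of the family with $p\ge2$ selects one eigenvalue in this way, because every point of $\Lambda$ attracts an open set.

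## 9. Several Right-Hand Sides

Let $E$ be a real $n\times m$ matrix of rank $m$. Fix $\nu\ge1$ and an index $1\le j\le m$.

**Block Iteration.** If $\sigma$ is an eigenvalue of $A$, stop. Otherwise let $\sigma_+=N(\sigma)$ be the $j$th smallest Ritz value of $A$ on the range of $(A-\sigma I)^{-\nu}E$.

When $\nu=1$ and the columns of $E$ are coordinate vectors, the trial space consists of the vectors satisfying all but $m$ of the equations $(A-\sigma I)x=0$. This is dynamic condensation [18], iterated for a fixed mode number. The Ritz vector selects a different combination of the columns of $E$ at each step, so the argument of section 5 has no single function $M$ to work with.

We use instead **Coppel's theorem** [7]: *if a continuous map of a compact interval into itself has no point of least period two, then every orbit converges to a fixed point.*

**Theorem 9.1.** *For every real $\sigma_0$, the block iteration stops or its shifts converge. For all but countably many $\sigma_0$, it stops at or converges to an eigenvalue of $A$.*

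*Proof.* Put $p=2\nu$. The orthogonal projector onto the trial space is a bounded rational function of $\sigma$. It extends continuously to $\mathbb R$ as a projector of rank $m$. Hence $N$ extends to a continuous map of $\mathbb R$ into the interval spanned by the spectrum.

*There is no cycle of period two.* Suppose that $N(a)=b>a=N(b)$. After moving $a$ and $b$ slightly, neither is an eigenvalue, and
$$N(a)>c>N(b),\qquad c=\frac{a+b}2.$$
Consider the quadratic form $v^TE^T(A-cI)(A-\sigma I)^{-p}Ev$. For $\sigma=a$ it is positive definite on a subspace of dimension $m-j+1$. For $\sigma=b$ it is negative definite on a subspace of dimension $j$. These subspaces share a vector $v\ne0$.

For $e=Ev/\|Ev\|$, the scalar iteration satisfies $N_p(a)>c>N_p(b)$. In particular, $e$ is not an eigenvector. Now $b$ is interior to the doubled step from $a$, and $a$ is interior to the doubled step from $b$. Corollary 4.2(a) gives $M(b)<M(a)<M(b)$, a contradiction. By Coppel's theorem, every orbit of $N$ converges.

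*Other limits are reached exactly.* Put $G_k(\sigma)=E^T(A-\sigma I)^{-k}E$. Off the spectrum, $G_p$ is positive definite, and $N(\sigma)-\sigma$ is the $j$th eigenvalue of the pencil $(G_{p-1},G_p)$. By the law of inertia, it has the sign of the $j$th eigenvalue of $G_{p-1}$. Since $G_{p-1}'=(p-1)G_p$, that eigenvalue increases strictly on each interval free of the spectrum.

So each such interval contains at most one fixed point $\zeta$, and near it $N(\sigma)-\sigma$ has the sign of $\sigma-\zeta$. An orbit can converge to $\zeta$ only by landing on it.

*This happens for countably many starts.* Let $y$ and $\sigma$ lie off the spectrum. If $N(\sigma)=y$, then
$$W(\sigma)=G_{p-1}(\sigma)+(\sigma-y)G_p(\sigma)$$
is singular. Since $W'(y)=pG_p(y)$ is positive definite, $W$ is nonsingular in a punctured neighborhood of $y$. Thus $\det W$ is a nonzero rational function, and $y$ has finitely many preimages. Only countably many starts can therefore reach one of the points $\zeta$ without stopping first. ∎

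## 10. Secular Equations

The results can be stated without matrices. Let
$$f(\sigma)=\alpha\sigma+\beta+\sum_{j=1}^m\frac{b_j}{\delta_j-\sigma},$$
where $m\ge2$, the $\delta_j$ are real and distinct, $b_j>0$, $\alpha\ge0$, $\beta$ is real, and $(\alpha,\beta)\ne(0,0)$. Arrowhead matrices lead to $\alpha>0$. Rank-one modifications [6] lead to $\alpha=0$.

**Corollary 10.1.** *Apply (3.1) to $f$, without brackets or damping.*

(i) *For $p\ge3$, the iterates converge to a root of $f$ from almost every real start. If $p$ is even, they do so from all but countably many real starts.*

(ii) *If $\alpha>0$, Newton's method converges to a root from all but countably many real starts. If $\alpha=0$, it diverges whenever $|\sigma_0|$ is large.*

*Proof.* The function $f$ maps each open half-plane into itself, and $f'>0$ on the real line off the poles. Its zeros $\lambda_i$ are therefore real and simple, and there are at least two of them. Hence
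$$-\frac1{f(\sigma)}=c+\sum_i\frac{w_i}{\lambda_i-\sigma},\qquad w_i=\frac1{f'(\lambda_i)}>0,$$
where $c=0$ if $\alpha>0$ and $c=-1/\beta$ if $\alpha=0$.

If $p\ge3$ or $c=0$, then (3.1) is $N_p$, since a common scaling of the weights is immaterial. Theorems 5.2 and 7.1 apply. If $p=2$ and $\alpha=0$, then $|\sigma_+|\sim|\beta|\sigma^2/\sum b_j$ as $|\sigma|\to\infty$, which gives divergence. ∎

## 11. Summary and Concluding Remarks

For real symmetric matrices and real shifts, restarted inverse iteration of every order $p\ge2$ converges to an eigenvalue from almost every start. One inequality for power means accounts for this in two ways. For even $p$ it gives descent, a path of bounded length, and a countable exceptional set. For odd $p\ge3$ it gives expansion, which confines the failures to a repelling set of measure zero. Jacobi's iteration is the borderline case, and its behavior changes at an angle of exactly $45^\circ$.

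These results do not make the old iterations faster than RQI, and for $p\ge2$ they do not say which eigenvalue will be found. They also assume exact solves and a fixed right-hand side. We have not treated the inexact inner iteration that Jacobi actually used, or a coordinate vector that is chosen afresh at each step.
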